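# Learning General Halfspaces with Massart Noise under *General* Distributions in Time $2^{d^{1/2+o(1)}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning halfspaces on $\mathbb R^d$ with Massart noise to error $\mathrm{OPT}+\epsilon$ when the marginal distribution is arbitrary. Known polynomial-time algorithms for this setting guarantee only error $\eta+\epsilon$, where $\eta$ bounds the noise rate. We prove the following.

- For $\eta<1/2$, optimal error is achievable in time $2^{d^{1/2+o(1)}}$. No margin is assumed. The bound holds even if $1/\epsilon$, $1/(1-2\eta)$ and the *number of bits* in each example are as large as $2^{d^{o(1)}}$.
- Statistical Query algorithms need complexity $2^{\Omega(\sqrt d)}$, already for constant $\eta$ and $\epsilon=\Theta(d^{-1/4})$.
- Intersections of $2^{d^{o(1)}}$ halfspaces are PAC learnable under every distribution in time $2^{d^{1/2+o(1)}}$. This also matches the exponent of a known Statistical Query lower bound.

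Both algorithms follow from one geometric theorem. From unlabeled points alone, one can generate $2^{d^{1/2+o(1)}}$ large regions such that any given halfspace of non-negligible mass almost contains one of them.

## 1 Introduction

This work concerns the complexity of reaching the optimal error under bounded label noise, with no distributional assumption.

### 1.1 Background

A halfspace is a function $f(x)=\mathrm{sign}(w\cdot x-t)$. We use the same word for the set on which $f$ takes a given value.

**Definition 1.1 (Distribution-Free Learning with Massart Noise).** The learner receives independent examples $(x,y)$. The point $x$ has an arbitrary distribution, and $y=f(x)$ except with an unknown probability $\eta(x)\le\eta$. The learner must output $h$ with $\Pr[h(x)\ne y]\le \mathrm{OPT}+\epsilon$, where $\mathrm{OPT}=\Pr[f(x)\neq y]$.

Throughout, examples have rational coordinates of at most $b$ bits.

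### 1.2 Motivation for this Work

Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ22] removed two standard assumptions from this problem: that the halfspace is homogeneous and that $\eta<1/2$. For constant $\eta<1/2$ they obtained complexity $d^{\Theta(\log(1/\epsilon))}$. They kept a third assumption, that $x$ is Gaussian. Their algorithm repeatedly finds a *certificate*, a nonnegative weight under which the current hypothesis disagrees with the labels. Its construction rests on Gaussian tails.

For arbitrary marginals, error $\eta+\epsilon$ is achievable in polynomial time [DGT19, CKMY20], and there are super-polynomial lower bounds for doing better [DK22, NT22]. For error $\mathrm{OPT}+\epsilon$ on $\mathbb R^d$, we know of no published algorithm running in time $2^{o(d)}$. On the Boolean cube, the agnostic learner of [EH26] takes time $2^{O(d/\log\log d)}$.

**Question 1.2.** *What is the complexity of learning Massart halfspaces to optimal error under a general distribution on $\mathbb R^d$?*

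### 1.3 Our Results

In the three algorithmic statements below, $\zeta>0$ is an arbitrary constant and $\zeta'>0$ depends only on $\zeta$.

**Theorem 1.3 (Learning Massart Halfspaces).** *Suppose $b,\ 1/\epsilon,\ 1/(1-2\eta)\le 2^{d^{\zeta'}}$. There is an algorithm with sample complexity and running time $2^{O(d^{1/2+\zeta})}$ that, under every marginal, outputs with probability $1-\epsilon$ a hypothesis $h$ with $\Pr[h(x)\ne f(x)]\le\epsilon$. In particular, its error is at most $\mathrm{OPT}+\epsilon$.*

**Theorem 1.4 (SQ Lower Bound).** *Fix $\eta\in(0,1/2)$ and let $\epsilon$ be a small constant multiple of $d^{-1/4}$. Every Statistical Query (SQ) algorithm that achieves error $\mathrm{OPT}+\epsilon$ makes $2^{\Omega(\sqrt d)}$ queries or uses tolerance $2^{-\Omega(\sqrt d)}$.*

The method also applies to reliable learning [KKM12] and to polytopes.

**Theorem 1.5 (Reliable Learning and Polytopes).** *Suppose $b,m,1/\epsilon\le2^{d^{\zeta'}}$, and let $(x,y)$ have any distribution. Let $g$ be a union of $m$ halfspaces with $\Pr[g=1,y=-1]=0$. In time $2^{O(d^{1/2+\zeta})}$, with probability $1-\epsilon$, one can learn $h$ with $\Pr[h=1,y=-1]\le\epsilon$ and $\Pr[g=1,h=-1]\le\epsilon$. In particular, unions and intersections of $m$ halfspaces are PAC learnable in this time.*

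Alman, Patel and Servedio [APS26] learn functions of $m$ halfspaces in time $2^{\sqrt d(\log d)^{O(m)}}$, which is subexponential only for $m<\log d$. Lu [Lu26] obtains $2^{O(\sqrt d)}$ for intersections of two halfspaces. Patel and Vempala [PV26] treat polyhedra with a margin. Following Tiegel, they also record an SQ lower bound of $2^{\Omega(\sqrt d)}$ for $m=\sqrt d$. Kanade and Thaler [KT14] reliably learn majorities on the cube in time $2^{\tilde O(\sqrt d)}$.

Our substitute for the Gaussian certificates is the following.

**Theorem 1.6 (Finding a Region Inside an Unknown Halfspace).** *Suppose $b,1/\epsilon,1/\kappa\le2^{d^{\zeta'}}$. There are $B=O(d^{1/2+\zeta})$ and a randomized algorithm that, given a distribution on a finite set $X\subset\mathbb R^d$, outputs $\rho:X\to[0,1]$ in time $\mathrm{poly}(|X|,e^B)$. For every halfspace $H$ of mass at least $\epsilon$, with probability at least $e^{-B}$,*
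$$\mathbf E\rho\ge e^{-B}\qquad\text{and}\qquad \mathbf E[\rho 1_{H^c}]\le\kappa\,\mathbf E\rho .$$

**Remark 1.7.** Our learners are improper, and evaluating a hypothesis takes as long as training. They do not cover $\eta=1/2$. We count arithmetic operations on real numbers. Theorem 1.4 leaves open faster algorithms for constant $\epsilon$.

### 1.4 Brief Overview of Techniques

We repeatedly increase the density of $H$, as Lovett [Lov16] does for low-rank matrices. The basic step is a random Gaussian reweighting, related to the caps of [APS26, Lu26, PV26] and to the exponential shift of [DKKTZ22]. This step affects only the points where $|w\cdot x|$ is largest. The new part of our argument passes through all the large orders of magnitude of $|w\cdot x|$ at essentially the price of one.

We use several existing tools: stochastic localization [Eld13], leverage reweighting [CLM+15], outlier removal [DV04], and the pretty good measurement [HW94]. The last was used in [BJL23] to replace quantum messages by classical ones, and it plays a similar role here. All our algorithms are classical.

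### 1.5 Organization

Section 2 outlines the proof and Section 3 collects tools. Sections 4 and 5 contain the main technical work. Section 6 proves the algorithmic theorems, and Section 7 proves the lower bound.

## 2 Detailed Technical Overview

Write $H=\{z<0\}$ with $z=w\cdot x$. A Gaussian guess, correct with probability about $e^{-\sqrt d}$, reweights the distribution by $e^{-z/\|z\|_2}$. This suppresses the largest positive values of $z$. But those values may carry only a $1/d$ fraction of the mass, even after a Forster transform, and there may be $d$ such scales. We cannot pay for each separately.

**Hidden sets.** Consider the points in a top quantile of $|z|$. If a short message about $x$ carries noticeable information about this set, we condition on the message and reduce the entropy of the scale of $z$. Otherwise the set is *hidden*. Its second-moment matrix then has only about $\sqrt d$ large eigenvalues.

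**Nonnegative functions have short descriptions (Section 4).** A nonnegative linear function with hidden support can be described with few bits. Reweighting by $e^{-z}$ lowers the second moments in a small subspace correlated with the function. Repeating inside that subspace locates it.

**Many scales (Section 5).** We list linear functions with small support and delete the points where they are large. About $\sqrt d$ points with small $|z|$, guessed once and called *pins*, certify that these deletions are safe whenever the support has small second moments. Only the remaining scales need further guesses, and their total cost is charged to the hidden set.

## 3 Preliminaries

**Parameters.** We append a constant coordinate, so halfspaces are homogeneous, and we assume $d$ is large. Put
$$R=d^{\zeta},\quad L=d^{\zeta'},\quad \delta=R^{-6},\quad D=16d,\quad k=17\sqrt d,\quad \Gamma=R^5\sqrt d .$$
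We write $a\lesssim a'$ for $a\le L^Ca'$, where $C$ depends only on $\zeta$. We take $\zeta'$ so small that all such factors are below $R^{0.01}$. We write $O^*(a)$ for $R^{O(1)}a$, with an absolute exponent.

We prove Theorem 1.6 with $B=O^*(\sqrt d)$, which suffices after rescaling $\zeta$. We take $\zeta$ small enough that every quantity $O^*(\sqrt d)$ below is at most $d^{0.6}$. The projection onto a subspace $F$ is $\Pi_F$.

**Procedures and cost.** A *procedure* is a randomized algorithm that sees the points but not the unknown vector. It achieves an outcome *at cost $c$* if it does so with probability at least $e^{-c}$. Costs add under adaptive composition.

Guessing one of $N$ options costs $\ln N$. Imitating $n$ draws from a distribution of density at most $\varrho$ costs $n\ln\varrho$. By Cauchy–Schwarz, for every event $E$,
$$\Pr_{\mathcal N(0,\mathrm{Id})}[E]\ \ge\ e^{-|v|^2}\Pr_{\mathcal N(v,\mathrm{Id})}[E]^2. \tag{1}$$
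Scalar parameters, and the choice of which case applies, are guessed at cost $\lesssim1$ without further mention.

All procedures run in time $\mathrm{poly}(|X|,e^{O^*(\sqrt d)})$. We treat convex programs and Gaussian expectations as exact. Within this time they can be approximated to error $2^{-R}$, far below the slack in their uses.

**Standard facts.** Let $A$ and $E$ be events determined by two random variables with mutual information $\mathrm{MI}$. The Donsker–Varadhan formula with test functions $\pm1_{A\times E}$ gives
$$\mathrm{MI}\ge\Pr[A\cap E]-2\Pr A\Pr E,\qquad \mathrm{MI}\ge0.6\Pr A\Pr E-\Pr[A\cap E].\tag{2}$$
We also use the following.

- *Sudakov:* a set of Gaussian width $\ell$ is covered by $e^{O(\ell^2/r^2)}$ balls of radius $r$.
- *Matrix Chernoff:* if a random $d\times d$ matrix $M\succeq0$ has $\|M\|\le m$ and $\|\mathbf EM\|\le1$, then the average of $O((1+m)\log d)$ copies is within any fixed constant of $\mathbf EM$ with probability at least $1/2$.
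- *Quantum Pinsker:* for $S,S'\succeq0$ we have $\|S'-S\|_1^2\le2\,\mathrm{tr}(S+S')\cdot\mathrm{tr}(S'\ln S'-S'\ln S-S'+S)$.

**Lemma 3.1 (Tilting).** *Let $x\mapsto\hat x$ be a known map on a set $K$, and let $v$ satisfy $|v|\max_K|\hat x|\le n$, where $n\ge1$. For any $\varphi:K\to[-1,1]$ and $\gamma\in(0,1]$, at cost $O(n+\log(1/\gamma))$ we obtain $\rho:K\to[0,2e^{3n}/\gamma]$ with*
$$\mathbf E[1_K\rho\varphi]\ge\mathbf E[1_Ke^{-v\cdot\hat x}\varphi]-\gamma.$$

*Proof.* Rescale so that $|\hat x|^2,|v|^2\le n$. For $g\sim\mathcal N(-v,\mathrm{Id})$, the weight $e^{g\cdot\hat x-|\hat x|^2/2}$ has mean $e^{-v\cdot\hat x}$ and second moment at most $e^{3n}$. Truncating it at $2e^{3n}/\gamma$ changes its mean by at most $\gamma/2$. So the inequality holds with probability $\Omega(\gamma^2e^{-3n})$. Apply (1). ∎

**Frames.** A *frame* is a finite probability space $(X,\mu)$ of vectors with $|x|^2\le D$ such that $\Lambda=\mathrm{Id}-\mathbf Exx^\top$ is positive definite and $\ln(1/\det\Lambda)\le2^{O(L)}$. Fix $P=2^{O(L)}$ with $P\ge D^2+D\ln(1/\det\Lambda)$, and put $Q=P^{10}$.

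We identify sets with their indicators. For $f:X\to[0,1]$ and $U\subseteq X$, define
$$N_f=\mathbf E[fxx^\top],\quad \Sigma_U=\Lambda+N_U,\quad \|v\|_U^2=v^\top\Sigma_Uv,\quad \ell_U(x)=x^\top\Sigma_U^{-1}x .$$
Thus $|v\cdot x|\le\|v\|_U\sqrt{\ell_U(x)}$.

To *trim $U$ at $P'$* is to delete points with $\ell_U(x)>P'$ until none remain. Deleting $x$ multiplies $\det\Sigma_U$ by $1-\mu(x)\ell_U(x)$. So trimming removes mass at most $P/(DP')$.

**Messages.** A *level* is a power of two $s\in[1,D^2]$. Let $\bar x=(x,\sqrt{D-|x|^2})/\sqrt D$, let $\xi_x=\bar x^{\otimes s}$, and let $\Xi=\mathbf E\,\xi_x\xi_x^\top$. The *level-$s$ message* about $x$ has two conditionally independent parts:

1. the vector $\sqrt{s/D}\,x+g$, where $g$ is standard Gaussian;
2. a point $x'$, drawn with probability $\mu(x')\langle\xi_x,\Xi^{-1/2}\xi_{x'}\rangle^2$.

The pair $(x,x')$ is exchangeable. Its law is the entrywise square of the square root of the Gram matrix $\big(\sqrt{\mu(x)\mu(x')}(\bar x\cdot\bar x')^s\big)$, so it is efficiently computable.

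**Definition 3.2 (Hidden Set).** A function $f:X\to[0,1]$ is *$(\delta_0,c)$-hidden* if, for every level $s$ and every event $E$ determined by the level-$s$ message,
$$\mathbf E[f1_E]\le\delta_0\Pr E+cs/D .$$

This condition is convex in $f$, passes to smaller functions, and extends to randomized events. A set of mass at most $c/D$ is $(0,c)$-hidden. A $(\delta_0,c)$-hidden set has mass at most $\delta_0+c/D$.

**Lemma 3.3 (Few Heavy Directions).** *Let $f$ be $(\delta_0,c)$-hidden with $\delta_0\ge\delta$. Then $\mathrm{tr}(\Pi N_f)\lesssim\delta_0r+\sqrt{rc}$ for every projection $\Pi$ of rank $r$. Hence $N_f$ has at most $c/\delta_0^2$ eigenvalues above $R\delta_0$.*

We call the span of the corresponding eigenvectors the *heavy space* of $f$.

*Proof.* Fix $s$. Let $f_s=f\cdot1\{|\Pi x|^2\ge D/s\}$, $a=\mathbf Ef_s$ and $\Xi_f=\mathbf E[f_s\xi_x\xi_x^\top]$. The projection $M=\mathrm{Id}-(\mathrm{Id}-\Pi)^{\otimes s}$ satisfies $\xi_x^\top M\xi_x=1-(1-|\Pi x|^2/D)^s$. So $\mathrm{tr}(M\Xi_f)\ge a/2$ and $\mathrm{tr}(M\Xi)\le sr/D$. By Cauchy–Schwarz,
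$$\frac{a^2}4\le\|\Xi^{1/4}M\Xi^{1/4}\|_F^2\,\|\Xi^{-1/4}\Xi_f\Xi^{-1/4}\|_F^2\le\frac{sr}D\,\mathbf E[f_s(x)f_s(x')]\le\frac{sr}D\Big(\delta_0a+\frac{cs}D\Big).$$
The last step treats $f_s(x')$ as a randomized event. Thus $aD/s\le4\delta_0r+2\sqrt{rc}$. Sum over the $O(\log d)$ levels. Values of $|\Pi x|^2$ below the last threshold contribute at most $2/D$. ∎

**Lemma 3.4 (Pruning).** *Given a set $G$ and $c\ge1$, we can compute a $(2R\delta,2Rc)$-hidden set $G'\subseteq G$ such that $\mu(A\cap G\setminus G')\le2\mu(G)/R$ for every $(\delta,c)$-hidden set $A$.*

*Proof.* Start with $f=1_G$. While some level and event have $\mathbf E[f1_E]>R(\delta\Pr E+cs/D)$, multiply $f(x)$ by $\Pr[E^c\mid x]$. This happens at most $D$ times. Each step removes from $A$ at most a $1/R$ fraction of the total mass it removes. Finally take $G'=\{f\ge1/2\}$. ∎

## 4 Describing Nonnegative Linear Functions with Hidden Support

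Fix a frame. A *base* is a set $U$ whose complement is $(\delta,k)$-hidden and on which $\ell_U\le P$. Let $V_U$ be the heavy space of $U^c$, and put $y=\Pi_{V_U}\Sigma_U^{-1/2}x$. In Sections 4 and 5, $y$ always denotes this vector. We have $\mathbf E[1_U|y|^2]\le\dim V_U=O^*(k)$.

Let $E_s$ be the event that $U^c\cup\{|y|^2>D/s\}$ has conditional probability at least $1/4$ given the level-$s$ message. Hiddenness and Markov's inequality give $\Pr E_s\le O^*(k)s/D$. Define the *price*
$$\pi(x)=1+|y|^2+\sum_s\frac Ds\Pr[E_s\mid x],\qquad \pi(T)=\mathbf E[1_T\pi].$$
Then $\pi(U)=O^*(k)$, and $\pi\le P^2$ on $U$.

The next notion captures the case where a function is too negative for our argument. In Section 6 this case leads directly to the desired region. A set $U'$ is *unsafe for $v$* if, for some power of two $h\in[1,Q]$,
$$\mathbf E\Big[1\{x\in U',\ \ell_{U'}(x)\le h\}\exp\Big(-\frac{\Gamma\,v\cdot x}{\sqrt h\,\|v\|_{U'}}\Big)\Big]>\frac4\kappa .\tag{3}$$

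**Proposition 4.1 (Short Descriptions).** *Let $U$ be a base, $1\le c\le d^{2/3}$, $\log(1/u)\lesssim1$ and $r\ge R^3u$. Suppose $\|v\|_U\le1$ and $v^\top\Lambda v\le u^2$. Suppose also that $T=\{x\in U:|v\cdot x|>u\}$ is $(\delta,c)$-hidden with $\pi(T)\le c$. At cost $O^*(c)$, a procedure outputs one of the following:*

1. *a set $U'\subseteq U$ that is unsafe for $v$ and has $\|v\|_{U'}\ge r/10$;*
2. *a vector $\hat v$ with $\|\hat v-v\|_U\le r$, and a set $U'$ with $\mu(U')\ge0.99$ and $\|v\|_{U'}\le3r$.*

### 4.1 Shrinking a Correlated Subspace

**Lemma 4.2.** *Let $\mu$ be a measure of total mass at most $1$ on finitely many vectors, with $\mathbf Exx^\top\preceq\mathrm{Id}$ and $|x|\le2^{O(L)}$. Let $z=v\cdot x$ and $\psi=(1-e^{-z})_+$. Let $0\le f\le1\{z\ge1\}$ be supported on a set $T'$ of mass at most $p$, and put $\chi=\mathbf E[fx]$.*

*Let $\nu_t$ be the posterior of $x$ given $Y_t=tx+B_t$, where $B_t$ is a Brownian motion. Assume that*

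*(a) $\mathbf E[e^{-z}1\{z<-1/R\}]\le e^{-R}$, and*

*(b) $\Pr[x\in T',\ \nu_t(\psi)>1/R]\le p/R$ for every $t\le\tau$.*

*Given $F$ with $|\Pi_F\chi|^2\gtrsim p$, at cost $\lesssim1+R^2|v|^2/\tau$ we can find $F'\subseteq F$ with*
$$|\Pi_{F'}\chi|^2\gtrsim p,\qquad\dim F'\lesssim\dim F/R+\mathbf E[\psi|\Pi_Fx|^2].$$

*Proof.* Write $x_F=\Pi_Fx$, and divide $[0,\tau]$ into $\lceil R^2\rceil$ equal steps. The matrices $S_t=\nu_t(x_Fx_F^\top)$ form a martingale, and $\mathbf E\,\mathrm{tr}(S_t\ln S_t)$ stays in an interval of length $\lesssim\dim F$. Its increments are expected relative entropies. By quantum Pinsker and Cauchy–Schwarz, some step, from $(\nu,S)$ to $(\nu',S')$, has
$$\mathbf E\|S'-S\|_1\lesssim\dim F/R .$$

Let $\tilde\nu\propto e^{-z}\nu'$ and $\tilde S=\tilde\nu(x_Fx_F^\top)$. For dyadic $m\ge1/R$, let $\Pi_m$ project onto the eigenvectors of $S$ with eigenvalues in $[m,2m)$. There are $O(L)$ such blocks. Set
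$$\Delta=\sum_m\big(\Pi_m(S-\tilde S)\Pi_m\big)_+ .$$
The $m$-th term is at most $2m\Pi_m$, so $0\preceq\Delta\preceq2S$.

*The trace of $\Delta$ is small.* Let $\beta=\nu'(e^{-z}1\{z<-1/R\})$, so that $\mathbf E\beta\le e^{-R}$. Since $\nu'(e^{-z})\le1+2/R+\beta$, we have $\tilde\nu\ge(1-\psi-2/R-\beta)\nu'$. Therefore
$$\mathbf E\,\mathrm{tr}\Delta\le\mathbf E\,\mathrm{tr}(S-\tilde S)_+\lesssim\dim F/R+\mathbf E[\psi|x_F|^2].\tag{4}$$

*The matrix $\Delta$ is large along $\chi$.* Let $e=\Pi_F\chi/|\Pi_F\chi|$ and $a_m=e\cdot\Pi_mx$. Then $\sum_m\mathbf Ea_m^2\le1$. Let $G$ be the event that $\nu(\psi)\le1/R$ and $\nu'(\psi)\le R^{-1/2}$. Given $\nu$ satisfying the first condition, the second fails with probability at most $R^{-1/2}$. The martingale property then gives
$$\sum_m\mathbf E\big[1_G(\nu(a_m^2)-\nu'(a_m^2))\big]\ge-R^{-1/2}.$$
On $G$ we have $\nu'(e^{-z})\ge1-R^{-1/2}$. Also $e^{-z}\le1+2/R-0.6f$ wherever $z\ge-1/R$. Using (a) for the other points, we obtain
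$$\mathbf E\,e^\top\Delta e\ge\sum_m\mathbf E\big[1_G(\nu(a_m^2)-\tilde\nu(a_m^2))\big]\ge0.6\sum_m\mathbf E[1_Gfa_m^2]-O(R^{-1/2}).$$
By (b), $\mathbf E[1_{G^c}f]\le2p/R$. The remainder $e\cdot x-\sum_ma_m$ has second moment at most $2/R$. Hence
$$\mathbf E\Big[1_Gf\sum_ma_m\Big]\ge|\Pi_F\chi|-O(\sqrt{p/R})\gtrsim\sqrt p.$$
Cauchy–Schwarz now yields $\mathbf E\,e^\top\Delta e\gtrsim1$.

*The procedure.* Let $g$ be the normalized Brownian increment of the chosen step, and let $W=\mathbf E[\Delta\mid g]$. Then $0\preceq W\preceq2\,\mathrm{Id}$. With probability $\gtrsim1$, we have $e^\top We\gtrsim1$ and $\mathrm{tr}\,W$ obeys the bound (4).

The measure $\tilde\nu$ is exactly the posterior obtained by shifting the observation by $-v$. So $W$ is a known function of $g-v\sqrt{\lceil R^2\rceil/\tau}$. By (1), we may evaluate this function at a standard Gaussian vector at the stated cost. Let $F'$ be spanned by the eigenvectors of $W$ with eigenvalue above a guessed threshold between $e^\top We/4$ and $e^\top We/2$. Then $\dim F'\lesssim\mathrm{tr}\,W$ and $|\Pi_{F'}e|^2\gtrsim1$. ∎

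### 4.2 Proof of Proposition 4.1

We start from $\hat v=0$ and halve the error $\lesssim1$ times. Suppose $\|\hat v-v\|_U\le r'$ with $r'\ge r$.

**Step 1: removing the large values.** Among all $(\delta,c)$-hidden $\sigma:U\to[0,1]$ with $\mathbf E[\sigma\pi]\le c$, minimize $\mathbf E[1_U(1-\sigma)(\hat v\cdot x)^2]$. Since $1_T$ is feasible, the minimum is at most $(r'+u)^2$. Delete $\{\sigma\ge1/2\}$ from $U$ and trim at $P^3$. Call the result $U'$.

Then $Z:=\|v\|_{U'}\le3r'$. The set $U\setminus U'$ is $(2\delta,3c)$-hidden and has price at most $3c$. In particular $\mu(U')\ge0.99$, which gives the set in outcome 2 when $r'=r$.

By Lemma 3.3 and the price bound, only $\lesssim c$ eigenvalues of $\Sigma_{U'}$ relative to $\Sigma_U$ lie below $1/2$. Call the span of their eigenvectors the *collapsed space*. We guess the component of $v$ in it to within $r'/4$. It remains to find $v$ to within $r'/10$ in $\|\cdot\|_{U'}$, since that determines the other component to within $r'/7$ in $\|\cdot\|_U$.

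If $Z<r'/10$, the zero vector does this. Otherwise we may assume $U'$ is safe, as we could output it.

**Step 2: reduction to one scale.** Let $y'$ list the values at $x$ of a $\|\cdot\|_{U'}$-orthonormal basis of the collapsed space, and put $\hat x=(x,y,y')/2$. Then $\mathbf E[1_{U'}\hat x\hat x^\top]\preceq\mathrm{Id}$. Every linear function $v'\cdot x$ equals $\tilde v'\cdot\hat x$, where $\tilde v'$ is linear in $v'$ and $|\tilde v'|\le6\|v'\|_{U'}$. To see this, split off the collapsed space, and then $V_U$.

Write $z=v\cdot x$. Since $v^\top\Lambda v\le u^2\ll Z^2$, it suffices to find $\mathbf E[1_{U'}z\hat x]$ to within a small constant times $Z$.

On $U'$ we have $|z|\le ZP^{3/2}$. Split $U'$ by the sign and dyadic scale of $z$, and ignore values far below $Z$. Of the $O(L)$ remaining pieces, we also ignore those whose scale $a$ and mass $p$ have $a^2p\le Z^2/L^2$.

No remaining piece is negative. Indeed, half of such a piece has $\ell_{U'}\le2d/p$. For the corresponding $h$, the exponent in (3) is $\gtrsim R^5$ there, and so $U'$ would be unsafe.

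Fix a remaining piece $T'\subseteq T$ of mass $p$, and rescale so that $1\le z<2$ on it. Then $Z^2\lesssim p$ and $|\tilde v|^2\lesssim p$. Choose $\tau\asymp p/(R^2c)$ with $s=\tau D$ a power of two, and set
$$K=\{x\in U':\ |y|^2\le1/\tau,\ |y'|^2\le1/\tau\}.$$
Markov's inequality gives $\mu(T'\setminus K)\lesssim c\tau\lesssim p/R^2$. So it suffices to approximate $\chi=\mathbf E[f\hat x]$, where $f=z1_{T'\cap K}/2$, to within $\sqrt p/L^2$. We use Lemma 4.2 on $K$ with the features $\hat x$.

**Step 3: the hypotheses of Lemma 4.2.** On $K$ we have $\ell_{U'}=O(D+1/\tau)$. With this value of $h$, safety gives $\mathbf E[1_Ke^{-\lambda z}]\le4/\kappa$ for some $\lambda\ge R^4$. This implies (a).

For (b), let $A$ be the event $\nu_t(\psi)>1/R$. Since $\psi\le|z|$, we have $\Pr[K\cap A]\lesssim R^2p$.

First let $s\ge1$. The $x$-block of $Y_t$ can be generated from the level-$s$ message, so we regard it as part of that message. For any two points of $K$, the other blocks are Gaussians whose means differ by $O(1)$ standard deviations. By (1), the two conditional probabilities of $A$ are each at least a constant times the square of the other.

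Let $E$ be the set of messages for which some point of $K$ gives $A$ conditional probability at least $1/(2R)$. Then
$$\Pr[T'\cap K\cap A]\le\frac p{2R}+\Pr[T\cap E],\qquad\Pr[K\cap E]\le O(R^2)\Pr[K\cap A]\lesssim R^4p .$$
Each message in $E$ falls into one of three classes.

- The set $K$ has conditional probability at least $1/2$. These messages have total probability $\lesssim R^4p$. By hiddenness they contribute $\lesssim\delta R^4p+c\tau$ to $\Pr[T\cap E]$.
- The event $E_s$ occurs. These contribute at most $\tau\pi(T)\le c\tau$.
- The set $(U\setminus U')\cup\{x\in U':|y'|^2>1/\tau\}$ has conditional probability at least $1/4$. By hiddenness and Markov's inequality, these messages have total probability $\lesssim c\tau$.

Thus $\Pr[T\cap E]\lesssim p/R^2$, which proves (b).

If $s<1$, all three blocks have means within $O(1)$ standard deviations. We run the same argument with an empty message. Since $\mu(K)\ge1/2$ and $R^4p\lesssim R^6c/D$, the set $E$ is empty.

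**Step 4: finding $\chi$.** We have $\psi\le1_T+1/R$. Lemma 3.3 and the price bound give, for every subspace $F$,
$$\mathbf E[1_K\psi|\Pi_F\hat x|^2]\lesssim\dim F/R+O^*(c).$$
Start from any $F$ with $|\Pi_F\chi|^2\ge p/L^4$ and apply Lemma 4.2 $\lceil2/\zeta\rceil$ times. At cost $O^*(c)$, this gives $F'\subseteq F$ of dimension $O^*(c)$ with $|\Pi_{F'}\chi|^2\gtrsim p$.

Repeat in the orthogonal complement of the subspaces found so far. Since $|\chi|^2\le p$, after $\lesssim1$ repetitions $\chi$ is within $\sqrt p/L^2$ of a known subspace of dimension $O^*(c)$. Guess its coordinates there. ∎

## 5 Descending Through Many Scales

**Proposition 5.1.** *Consider a frame, a vector $w$ and $\theta>0$. Suppose $w^\top\Lambda w\le\theta^2$ and $\{|w\cdot x|>\theta\}$ is $(\delta,k-1)$-hidden. At cost $O^*(\sqrt d)$, a procedure outputs one of the following:*

1. *a set that is unsafe for $w$;*
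2. *a set of mass at least $e^{-\Gamma}$ on which $w\cdot x<0$;*
3. *a set $U'$ with $\mu(U')\ge0.99$ and $\|w\|_{U'}\le3R^3\theta$.*

Let $I$ be the result of trimming $\{|w\cdot x|\le\theta\}$ at $P$. It is a base, unknown to the procedure. Write $V=V_I$, and let $y$ and $\pi$ refer to $I$. Call a set $T$ *light* if $v^\top N_Tv\le10^{-4}|v|^2$ for all $v\perp V$. Put
$$T_u(v)=\{x\in I:|v\cdot x|>u\},\qquad \epsilon_j=Q^{-(5-j)L}\quad(0\le j\le4).$$

### 5.1 The Pins

For $u\in[\epsilon_1,1]$ and $1\le c\le d^{2/3}$, let $\mathcal V(u,c)$ consist of all $v$ with $\|v\|_I\le1$, $v^\top\Lambda v\le u^2$ and $\pi(T_u(v))\le c$ that satisfy one of the following:

(A) $T_u(v)$ is $(\delta,c)$-hidden and $\mu(x\in I,\ v\cdot x<-u)\le e^{-\Gamma}$;

(B) $T_u(v)$ is light.

**Lemma 5.2 (Counting).** *Every subset of $\mathcal V(u,c)$ contains a net of size $e^{O^*(c)}$ that approximates each of its members to within $Qu/2$ at every point of $I$.*

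*Proof.* Since $\ell_I\le P$ on $I$, a net of radius $20\Gamma u$ in $\|\cdot\|_I$ suffices.

For type (A), apply Proposition 4.1 with base $I$ and $r=10\Gamma u$. Outcome 1 is impossible: the exponent in (3) is always at most $\Gamma$, and it is at most $1$ outside mass $e^{-\Gamma}$. So one fixed random vector lands within $r$ of each member with probability $e^{-O^*(c)}$. A family with pairwise distances above $2r$ therefore has size $e^{O^*(c)}$.

For type (B), let $\Delta=v-v'$ and $T=T_u(v)\cup T_u(v')$. Let $\phi(\Delta)=\Pi_V\Sigma_I^{1/2}\Delta$. Lightness bounds the contribution on $T$ of the component of $\Delta$ orthogonal to $V$. This gives
$$0.98\|\Delta\|_I\le|\phi(\Delta)|\min\big(1,\sqrt{\pi(T)}\big)+3u.\tag{5}$$
Moreover, $\phi(\Delta)$ is within $3u$ of $\mathbf E[1_T(\Delta\cdot x)y]$.

Fix $v'$ and consider all $v$ within distance $r\ge200u$ of it. For Gaussian $g$, the inner product of $g$ with the last vector is at most
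$$r\,\mathbf E[1_T(g\cdot y)^2]^{1/2}\le r\Big(2Lc+\mathbf E\big[1_I((g\cdot y)^2-L|y|^2)_+\big]\Big)^{1/2}.$$
The final term has mean at most $1$. So these vectors have Gaussian width $\lesssim r\sqrt c$. By Sudakov's inequality and (5), the ball splits into $e^{O^*(c)}$ parts of diameter $r/2$. Iterate $\lesssim1$ times. ∎

**Lemma 5.3 (Pins).** *At cost $O^*(k)$ we obtain points of $I$, called pins, with the following property. Suppose $\|v\|_I\le1$, $v^\top\Lambda v\le\epsilon_1^2$, and $|v\cdot x|\le\epsilon_1$ at every pin.*

*(i) If $T_{\epsilon_1}(v)$ is $(\delta,c)$-hidden with $c\ge1$, and $\mu(x\in I,\ v\cdot x<-\epsilon_1)\le e^{-\Gamma}$, then $\pi(T_{\epsilon_2}(v))\le c$.*

*(ii) If $T_{\epsilon_3}(v)$ is light, then $\|v\|_I\le100\epsilon_4$.*

*Proof.* For each $u=\epsilon_1Q^i\le\epsilon_4$ and each power of two $c'\le2\pi(I)$, take a net for
$$\{v\in\mathcal V(u,c'):\ \pi(T_{Qu}(v))\ge c'/4\}.\tag{6}$$
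Draw $n$ pins from $I$ with density proportional to $\pi$. They miss $T_{Qu}(v')$ for a given net point $v'$ with probability at most $e^{-nc'/(4\pi(I))}$. For a suitable $n=O^*(k)$, they hit all these sets with probability at least $1/2$. Then every member of every class (6) exceeds $Qu/2>\epsilon_1$ in absolute value at some pin.

If (i) fails, then $\pi(T_{\epsilon_2}(v))>c$. If (ii) fails, then (5) with $v'=0$ and $u=\epsilon_4$ gives $\pi(T_{\epsilon_4}(v))\ge1/2$.

Lower the threshold repeatedly by a factor $Q$. The price cannot keep doubling until the threshold reaches $\epsilon_1$, respectively $\epsilon_3$, because $\pi(I)\le d$. So some $u$ in that range has $\pi(T_u(v))\le2\pi(T_{Qu}(v))$. Then $v$ belongs to a class (6), a contradiction. ∎

### 5.2 Deletions at No Cost

We maintain a base $U\supseteq I$, starting from $X$ and trimming at $P$ initially and after every deletion. Trimming never removes a point of $I$, since $\ell_U\le\ell_I$. Write $Z=\|w\|_U$.

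If $Z\le\theta/\epsilon_0$, we finish by applying Proposition 4.1 to $\epsilon_0w/\theta$, with $u=\epsilon_0$, $r=R^3\epsilon_0$ and $c=O^*(k)$.

Otherwise the proposition applies to $3w/(4Z)$ with the same parameters. We run its procedure $e^{O^*(k)}$ times and keep *all* outputs in a list. This takes time but has negligible cost. If the list contains a set unsafe for $w$, we guess it and stop. So assume that it contains a vector $\hat v$ within $R^3\epsilon_0$ of $3w/(4Z)$.

Call a listed vector $v$ *pinned* if $\|v\|_U\in[1/2,1]$, $v^\top\Lambda v\le\epsilon_1^2$, and $|v\cdot x|\le\epsilon_1$ at every pin. The vector $\hat v$ is pinned.

An *allowance* is a matrix $0\preceq W\preceq4N_{I^c}+10^{-5}\mathrm{Id}$. The default allowance is $0$.

> **Deletion rule.** While the list for the current $U$ contains a pinned $v$ with $N_{\{x\in U:\,|v\cdot x|>\epsilon_3\}}\preceq W+10^{-5}\mathrm{Id}$, delete $\{|v\cdot x|>1/4\}$ from $U$.

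For such a $v$, the set $T_{\epsilon_3}(v)$ is light. By Lemma 5.3(ii), no point of $I$ is deleted. Each deletion removes mass at least $1/(8P)$. So there are at most $8P$ deletions, and guessing the moment to stop costs $\lesssim1$.

### 5.3 Paying for the Remaining Scales

Suppose the rule is stuck while $Z>\theta/\epsilon_0$. We then play a *round*. Define
$$T=\{x\in U:|w\cdot x|>\epsilon_1Z/2\},\qquad A=\{x\in U:|w\cdot x|>\epsilon_3Z/8\}.$$
Let $c\ge1$ be the least power of two such that $T$ is $(\delta,c)$-hidden.

The round will produce an allowance with $N_A\preceq W+10^{-5}\mathrm{Id}$. With this allowance, the current $\hat v$ satisfies the deletion rule until $Z$ has halved or fallen below $\theta/\epsilon_0$. So $Z$ halves between rounds.

**Claim 5.4.** *Over all rounds, $\sum c\lesssim k$.*

*Proof.* On $T$ we have $\epsilon_1Z/2<|w\cdot x|\le\sqrt PZ$. So the sets $T$ split into $\lesssim1$ families of disjoint subsets of $I^c$.

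Let $\nu$ be the posterior given the level-$s$ message. The least $c_0$ for which $T$ is $(\delta,c_0)$-hidden is $\max_s(D/s)\mathbf E(\nu(T)-\delta)_+$. Within a disjoint family, $\sum(\nu(T)-\delta)_+\le(\nu(I^c)-\delta)_+$. Hence $\sum c_0\lesssim k$.

Since the rule is stuck, $\|N_T\|>10^{-5}$. Lemma 3.3 then gives $c_0\gtrsim1$, so $c\lesssim c_0$. ∎

Call a pinned listed vector $v$ a *candidate* if $\{x\in U:|v\cdot x|>\epsilon_1\}$ is $(\delta,c)$-hidden and $\mu(x\in U,\ v\cdot x<-\epsilon_1)\le e^{-\Gamma}$. If $\hat v$ fails the second condition, we obtain outcome 2. So assume $\hat v$ is a candidate. Define the known subset of the unit ball
$$\Theta=\Big\{\mathbf E[fx]:\ \mathbf Ef^2\le1,\ \mathrm{supp}f\subseteq\{x\in U:|v\cdot x|>\epsilon_3/16\}\text{ for some candidate }v\Big\}.$$
It contains $\mathbf E[fx]$ for every unit-norm $f$ supported on $A$.

**Claim 5.5.** *There is a set $\Theta_0$ of size $e^{O^*(c)}$ such that every point of $\Theta$ is within $O(R^{-5/2})$ of $\Theta_0+V$.*

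*Proof.* The vector $\mathbf E[f1_{I^c}x]$ is within $R^{-5/2}$ of $V$. By Lemma 5.3(i), all candidates lie in $\mathcal V(\epsilon_2,c)$. By Lemma 5.2, $f1_I$ is therefore supported on one of $e^{O^*(c)}$ sets $T_{\epsilon_2}(v')$, each of them $(\delta,c)$-hidden. So $\mathbf E[f1_Ix]$ is within $R^{-5/2}$ of the heavy space of that set. Take nets of the unit balls of these spaces. ∎

Across all rounds we maintain a growing subspace $F$, initially zero. We can compute an $O(R^{-5/2})$-net of $\Theta$ from the heavy spaces of the candidates' supports. Let $\Theta'$ be a maximal subset of this net whose projections to $F^\perp$ are $1/R$-separated.

The next claim says that if $\Theta'$ is too large to guess from, it reveals part of the unknown space $V$ for free.

**Claim 5.6.** *If $\ln|\Theta'|$ exceeds a suitable bound $O^*(c)$, we can compute a nonzero subspace $F'\perp F$ with $\dim F'\le O^*(\mathrm{tr}(\Pi_{F'}\Pi_V))$.*

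*Proof.* Choose $n=O^*(c)$ with $n\ge R^5\ln(2|\Theta_0|)$. Draw $\omega$ uniformly from $\Theta'$ and observe $\omega+g/\sqrt n$, where $g$ is standard Gaussian. Let $\omega'$ be a posterior sample and put $\Delta=\omega-\omega'$.

The observation carries at most $n/2$ nats. If $\ln|\Theta'|>2n+2$, Fano's inequality gives $\Pr[\Delta\ne0]\ge1/2$. Hence $\mathbf E|\Pi_{F^\perp}\Delta|^2\ge1/(2R^2)$.

On the other hand, least squares over $\Pi_{V^\perp}\Theta_0$ estimates $\Pi_{V^\perp}\omega$ with mean squared error $O(R^{-5}+\ln|\Theta_0|/n)$. The same holds for $\omega'$. Hence $\mathbf E|\Pi_{V^\perp}\Delta|^2=O(R^{-5})$.

Some dyadic spectral block $F'$ of the covariance of $\Pi_{F^\perp}\Delta$ has trace $\gtrsim R^{-2}$. Its eigenvalues are at most $8/\dim F'$. Therefore
$$R^{-2}\lesssim\mathbf E\langle\Pi_{F'}\Delta,\Delta\rangle\le2\big(\mathbf E|\Pi_V\Pi_{F'}\Delta|^2\big)^{1/2}+O(R^{-5/2})\le2\sqrt{\frac{8\,\mathrm{tr}(\Pi_{F'}\Pi_V)}{\dim F'}}+O(R^{-5/2}).$$
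This proves the claim. ∎

Whenever the claim applies, we add $F'$ to $F$. Over all rounds this adds $O^*(\dim V)=O^*(k)$ dimensions. We may therefore always assume that $|\Theta'|\le e^{O^*(c)}$.

**Claim 5.7.** *At cost $O^*(c)$, and by adding $O^*(c)$ further dimensions to $F$, we can ensure that $\|\Pi_{F^\perp}N_A\Pi_{F^\perp}\|=o(1)$.*

*Proof.* Write $x^\perp=\Pi_{F^\perp}x$. In the analysis, we successively set aside parts of $A$ whose second moments on $F^\perp$ are small. Let $A'$ be the remainder and let $a=\mu(A')$. We stop when $a\le1/(RD)$.

Maximize $\mathbf E\sigma$ subject to $0\le\sigma\le1_{A'}$ and $\mathbf E[\sigma x^\perp x^{\perp\top}]\preceq L^{-2}\mathrm{Id}$. If the maximum is at least $3a/4$, set aside $\{\sigma\ge1/2\}$. This halves $a$, so it happens at most $L$ times.

Otherwise, semidefinite duality gives $M\succeq0$ on $F^\perp$ with
$$L^{-2}\,\mathrm{tr}M+\mathbf E[1_{A'}(1-x^\top Mx)_+]<3a/4 .$$
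For $g\sim\mathcal N(0,M)$, this implies $\mathbf E|g|\le L\sqrt a$ and $\mathbf E[1_{A'}|g\cdot x|]=\Omega(a)$. So for some $g$, the vector $\mathbf E[1_{A'}\,\mathrm{sign}(g\cdot x)\,x]/\sqrt a\in\Theta$ has a projection to $F^\perp$ of length $\Omega(1/L)$.

Guess a point of $\Theta'$ whose projection is within $2/R$ of it. Normalizing that projection gives a known unit vector $e$ with $\mathbf E[1_{A'}|e\cdot x|]\ge\beta\sqrt a$, where $\beta=\Omega(1/L)$. Guess $a$ within a factor of two, and set $G=\{|e\cdot x|\ge\beta/(4\sqrt a)\}$. By Markov's inequality and Cauchy–Schwarz, $\mu(G)\lesssim a$ and $\mu(G\cap A')\gtrsim a$.

Prune $G$ to $G'$ by Lemma 3.4. We still have $\mu(G'\cap A')\gtrsim a$. Add the heavy space of $G'$ to $F$, and set aside $G'\cap A'$. Its second moment on $F^\perp$ is now at most $2R^{-4}$.

This second case occurs $\lesssim1$ times. The contributions of all the parts sum to $O(1/L)$. ∎

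To finish the round, let $m=\mathrm{tr}(\Pi_FN_A)$. Sample points from $A$ with density proportional to $|\Pi_Fx|^2$. By matrix Chernoff, at cost $\lesssim1+m$ we obtain $\hat N\succeq0$ within $10^{-6}$ of $\Pi_FN_A\Pi_F$. (If $m\le10^{-6}$, take $\hat N=0$.)

By Claim 5.7, each of $N_A$ and $\Pi_FN_A\Pi_F$ is at most twice the other plus $o(1)\,\mathrm{Id}$. So $W=2\hat N$ is an allowance with $N_A\preceq W+10^{-5}\mathrm{Id}$, as required.

By Claim 5.4, the final $F$ has dimension $O^*(k)$. Each point lies in $\lesssim1$ of the sets $A$, so $\sum m\lesssim\dim F$. The pins and all the rounds therefore cost $O^*(k)$. This proves Proposition 5.1. ∎

## 6 Learning Halfspaces with Massart Noise

### 6.1 Finding a Region: Proof of Theorem 1.6

By the standard size bounds for solutions of linear inequalities, there is $w$ such that $z=w\cdot x$ satisfies $z\le-1$ on $X\cap H$ and $z\ge1$ on $X\setminus H$. Here $|w|\le w_{\max}=2^{\mathrm{poly}(d,b)}$, independently of $|X|$. So $J=\lfloor\log_2|z|\rfloor$ takes $2^{O(L)}$ values.

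We maintain a distribution $\mu$ on $X$. Let $\alpha=\mu(H)$, let $\mathrm{Ent}=O(L)$ be the entropy of $J$, and set
$$\Psi=\frac{\alpha}{R^7+\mathrm{Ent}} .$$
The quantity $\ln\Psi$ can increase by at most $\ln(2/\epsilon)$ in total.

Call a change of $\mu$ *efficient* if both its cost and the logarithm of its largest density ratio are at most $O^*(\sqrt d)$ times the increase in $\ln\Psi$. We show that we can always either make an efficient change, or find the required region for the current $\mu$ at cost $O^*(\sqrt d)$. Multiplying by the accumulated density ratio and rescaling then proves the theorem.

**Conditioning.** Suppose we condition on a random variable that has mutual information $\iota$ with $J$. The new values satisfy
$$\mathbf E\Big[\alpha'-\Big(1+\frac\iota{4R^7}\Big)\Psi\,(R^7+\mathrm{Ent}')\Big]\ge\frac{\Psi\iota}2 .\tag{7}$$
The expression inside is at most $1$. So with probability at least $\Psi\iota/2$, the potential grows by a factor $1+\iota/(4R^7)$.

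**The frame.** Start with weights $\lambda_x=1$ and let $\Sigma=w_{\max}^{-2}\mathrm{Id}+\mathbf E[\lambda_xxx^\top]$. While some point has $\lambda_xx^\top\Sigma^{-1}x>D$, halve its weight. Each weight is halved at most $\mathrm{poly}(d,b)$ times.

Since $\Sigma$ only decreases, every reweighted point ends with $\lambda_xx^\top\Sigma^{-1}x\ge D/2$. These points therefore have mass at most $1/8$. The vectors $\sqrt{\lambda_x}\,\Sigma^{-1/2}x$ form a frame, in which $\Sigma^{1/2}w$ takes the values $\sqrt{\lambda_x}\,z$.

**Case 1: some level-$s$ message has mutual information at least $s/\sqrt d$ with $J$.** Compare the message with a reference pair consisting of pure Gaussian noise and an independent $x'\sim\mu$.

The likelihood ratio of the Gaussian part has mean at most $e^s$. That of $x'$ is at most $\xi_{x'}^\top\Xi^{-1}\xi_{x'}$, which has mean at most $(d+1)^s$. The ratio of the reference density to the marginal density of the message has mean at most $1$.

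By Markov's inequality, the posterior density ratio at $x$ is at most $e^{L^2s}$, except with probability $e^{-\Omega(L^2)}$. Append to the message a bit recording this exception, and condition on a random outcome. Except with probability $e^{-\Omega(L^2)}$, the new density ratio is everywhere at most $2e^{L^2s}$. By (7), this is an efficient change.

**Case 2: no such level exists.** Let $q=\delta/2$, and let $\theta$ be the least power of two with $\mu(|z|\ge\theta)\le q$. By (2), this set is $(\delta,k-1)$-hidden. Apply Proposition 5.1.

Outcome 2 is the required region. In outcome 1, apply Lemma 3.1 to the set in (3), with the frame vectors multiplied by $\Sigma_{U'}^{-1/2}$, with $n=\Gamma$ and $\gamma=1$, and with $\varphi=\kappa1_H-1_{H^c}$. We get $\mathbf E[\rho\varphi]\ge1$ and $\rho\le2e^{3\Gamma}$, which again gives the required region.

In outcome 3, let $K=\{x\in U':\lambda_x=1,\ \ell_{U'}(x)\le16d\}$, so that $\mu(K)\ge3/4$. The set $G=\{|z|\ge\theta/2\}$ has mass greater than $q$. One of the following holds.

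- *$\mu(G\cap K)\le\mu(G)/4$.* By (2), the variable $1_K$ has mutual information at least $q/5$ with $J$. By (7), conditioning on it is an efficient change.
- *$\mu(K,\ z\le-\theta/2)\ge q/8$.* The exponent in (3) is $\Omega(R^2)$ on these points. So $U'$ is unsafe, and we finish as in outcome 1.
- *$\mu(K,\ z\ge\theta/2)\ge q/8$.* The weight $1_{K^c}+1_Ke^{-z/\theta}$ loses no mass in $H$ and loses at least $q/25$ outside it. So its correlation with $\varphi=1_H-(1+q/50)\alpha$ is at least $\alpha q/50$. Apply Lemma 3.1 with $n=O^*(\sqrt d)$ and $\gamma=\alpha q/100$. This multiplies $\alpha$ by at least $1+q/50$. The denominator of $\Psi$ changes by a factor $1+O(L/R^7)$, so the change is efficient. ∎

### 6.2 From Regions to Learning: Proofs of Theorems 1.3 and 1.5

For Theorem 1.3, let $\beta=1-2\eta$ and $\kappa=\beta/4$, and give a hypothesis the score $h(x)y$. For Theorem 1.5, let $\kappa=\epsilon/4$, and use the score $1\{h(x)=1\}\big(\epsilon1\{y=1\}-1\{y=-1\}\big)$.

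Let $B\ge\sqrt d$ be given by Theorem 1.6 with mass parameter $\epsilon/2$, respectively $\epsilon/m$. Put $\gamma=e^{-2B}$ and $n=\lceil\gamma^{-4}\rceil$. Draw a sample $X$ of $2n$ points, and use only the labels of the first $n$.

Start with $h\equiv-1$ on $X$ and repeat the following.

1. Run the algorithm of Theorem 1.6 $\lceil e^{2B}\rceil$ times on each of the sets $\{h=1\}$ and $\{h=-1\}$.
2. If flipping $h$ on a superlevel set of some output raises the empirical score by at least $\gamma$, flip it. Otherwise stop.

Fix the random coins in advance at every node of the tree of possible choices, and order $X$ randomly. Then the tree depends neither on the labels nor on which points are labeled. It has $\exp(O(B/\gamma))$ nodes. By Hoeffding's inequality, with probability $1-o(\epsilon)$, every empirical score in the tree is within $\gamma/2$ of its *ideal score*, the average over $X$ of its conditional expectation.

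For Theorem 1.3, suppose $h$ disagrees with $f$ on more than an $\epsilon$ fraction of $X$. Then one of $\{h=\pm1\}$ meets the opposite side of $f$ in mass at least $\epsilon/2$. Except with doubly exponentially small probability, some run finds a region almost contained in that side.

On this region the labels have mean at least $\beta(1-\kappa)-\kappa\ge\beta/2$ in the direction opposite to $h$. A function with values in $[0,1]$ is the average of its superlevel sets. So some flip raises the ideal score by $2\gamma$, and the algorithm does not stop.

For Theorem 1.5, suppose $\{g=1,h=-1\}$ has mass more than $\epsilon$ in $X$. Then one of the $m$ halfspaces contributes mass $\epsilon/m$, and the same argument gives an improving flip. The final ideal score is at least $-\gamma$, so the false-positive rate is at most $\epsilon+\gamma$.

To classify a new point, use it as the last point of $X$ and run the algorithm with the other points and the coins fixed. It is exchangeable with the other unlabeled points, so each expected error is $O(\epsilon)$. Replace $\epsilon$ by a small multiple of $\epsilon^2$ and apply Markov's inequality. ∎

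## 7 Statistical Query Lower Bound

An SQ algorithm with tolerance $\tau$ receives expectations of $[-1,1]$-valued functions of $(x,y)$, up to error $\tau$. As in [DK22], we view a polynomial threshold function as a halfspace. As in [DKKTZ22], we use the noise to hide it. Quadratic features also underlie the polytope bound recorded in [PV26].

*Proof of Theorem 1.4.* Let $n=\lfloor\sqrt d\rfloor$, draw $u$ uniformly from $\{\pm1\}^n$, and let $x=(u_iu_j)_{i,j}$. Take $2^{\Omega(n)}$ sets $S\subseteq[n]$ of even size, whose sizes and pairwise symmetric differences are at least $n/4$. With $u_S=\sum_{i\in S}u_i$, the function $f_S=\mathrm{sign}(1-u_S^2)$ is a halfspace in $x$.

Let $a=\eta/4$ and $g_S=\mathbf E_t\cos(tu_S)$, where $t$ is uniform on $[a,\pi-a]$. Then $g_S=1$ when $u_S=0$, and $|g_S|\le a$ otherwise. Hence
$$\mathbf E[y\mid x]=-(1-\eta)+(2-\eta)g_S$$
defines $\eta$-Massart noise for $f_S$. By independence of the coordinates, both $|\mathbf Eg_S|$ and $|\mathbf Eg_Sg_{S'}|$ are at most $(\cos a)^{n/4}$ for $S\ne S'$.

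Take $\tau=2^{-cn}$ with $c>0$ small. For any $|\varphi|\le1$, Cauchy–Schwarz shows that only $O(\tau^{-2})$ sets have $|\mathbf E\varphi g_S|>\tau/2$. Answer every query as if $\mathbf E[y\mid x]=-(1-\eta)$. After $2^{cn}$ queries, these answers remain valid for almost all $S$, and the output $h$ has $|\mathbf Ehg_S|\le\tau/2$ for almost all $S$.

For such $S$ we have $\mathbf E[hy]\le1-\eta+\tau$, whereas
$$\mathbf E[f_Sy]=-\mathbf Ey+2\Pr[u_S=0]\ge1-\eta+\Omega(n^{-1/2}).$$
So the excess error is $\Omega(d^{-1/4})$. ∎
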